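# A Short Proof of the Stress Criterion for Low-Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Király, Theran and Tomioka on low-rank matrix completion says that a stress of maximal rank makes every finitely completable entry uniquely completable. We give a short proof using linear algebra and the minimal polynomial of a single field element. The idea is to regard differentiation at a competing completion as a derivation on the ring generated by the observed numbers. This removes the need for Sard's theorem, generic smoothness and the geometry of the image variety. We also include elementary proofs of the two companion results: the Jacobian test for finite completability, and the constancy of the number of complex completions of a generic entry.

## 1. Introduction

Suppose that a matrix $\mathbf A$ of rank $r$ is known only at a set $E$ of positions. Other matrices of rank at most $r$ may fit the same data, and they may agree with $\mathbf A$ at some hidden positions but not at others. Király, Theran and Tomioka (2015), cited below as KTT, studied this ambiguity one entry at a time. Their theory answers three questions:

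- *When does a hidden entry have finitely many possible values?*
- *What determines the number of these values?*
- *When can linear algebra certify that there is only one?*

Their main theorem answers the third question. The purpose of this paper is to simplify its proof.

### 1.1. Results

We prove the following results of KTT in full. Their numbering refers to arXiv version 4.

**When are there finitely many values?** For generic $\mathbf A$, this happens exactly when the Jacobian row of the entry is spanned by the rows of the observed entries (Theorem 5; KTT, Theorems 10 and 12).

**What determines their number?** Over $\mathbb C$, the number is a field degree that depends only on $r$ and the positions (Theorem 6; KTT, Theorem 17).

**When is there only one?** If a generic $m\times n$ matrix has a stress of rank $\min(m,n)-r$ supported on $E$, then each entry with finitely many values has just one (Theorem 7; KTT, Theorem 23). The matrix as a whole need not be finitely completable.

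### 1.2. Tools and themes

**Differentiating at the other completion.** The difficulty in the main theorem is to show that a stress at a generic factorization $x$ is also a stress at any factorization $y$ fitting the same data. The point $y$ need not be generic. For a polynomial $g$ in the observed entries, viewed as a function of the factors, we consider the rule
$$g(x)\longmapsto \frac{\partial g}{\partial X_a}(y).$$
It is well defined because $x$ is generic, and it obeys the product rule because $g(x)=g(y)$.

**Extending by implicit differentiation.** In characteristic zero, such a rule extends to the coordinates of $x$. The chain rule then writes each column of the Jacobian at $y$ as a combination of the columns at $x$. Stresses therefore pass from $x$ to $y$.

### 1.3. Context and novelty

The strategy of transferring a stress and then inspecting its kernel is due to Connelly (2005), in the setting of global rigidity. Singer and Cucuringu (2010) brought stresses to matrix completion. Jackson, Jordán and Tanigawa (2014) developed that analogy, and Cruickshank et al. (2023) treat tensors. Our final linear algebra step follows KTT.

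The proofs of the transfer step that we know are geometric. Connelly uses semialgebraic geometry to construct a diffeomorphism between neighborhoods of $x$ and $y$ that preserves the measurements. KTT argue along the same lines, relying on a semialgebraic Sard theorem. The most economical version we know identifies stresses with conormal vectors of the variety of measurements; see Gortler, Healy and Thurston (2010) and Garamvölgyi (2023, Lemmas 2.6 and 2.15, Theorem 2.16). It needs the facts that this variety is defined over $\mathbb Q$, that a generic measurement is a smooth point of it, and that the differential maps onto the tangent space there.

We replace these inputs by Lemma 4, on extending derivations, which is proved below in a paragraph. That lemma is classical (Lang, 2002, Chapter VIII, §5). It is also one ingredient of the usual proofs of generic smoothness and of the linear representability of algebraic matroids in characteristic zero (Ingleton, 1971). Our contribution is the choice of derivation in Lemma 8, which makes the other ingredients unnecessary. We have not found this argument in the literature. It does not need the Jacobian criterion for algebraic independence, nor any information about the rank of the Jacobian at $y$.

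For the two companion theorems we use standard field arguments and claim no new idea. Related treatments are those of Rosen, Sidman and Theran (2020) and Nicklasson and Tsakiris (2025, §6).

### 1.4. Organization

Section 2 fixes notation and proves the extension lemma. Sections 3 and 4 treat finite and unique completability, with statements first and proofs afterwards. The proof of the main theorem is Section 4.3.2, which can be read directly after Section 2. Section 5 records some consequences, and the Appendix checks that our genericity assumption holds with probability one.

## 2. Background and setup

Throughout, $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and $[n]=\{1,\dots,n\}$. After transposing if necessary, we have $1\le r\le m\le n$. We fix a set $E\subseteq[m]\times[n]$ of observed positions.

### 2.1. Completions and factorizations

**Definition 1.** Let $\mathbf A\in\mathbb K^{m\times n}$ have rank $r$. A *completion* is a matrix $\mathbf B\in\mathbb K^{m\times n}$ of rank at most $r$ with $B_e=A_e$ for all $e\in E$. The entry $A_{k\ell}$ is *finitely completable* if $B_{k\ell}$ takes finitely many values as $\mathbf B$ ranges over the completions. It is *uniquely completable* if $B_{k\ell}$ takes one value.

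The matrices of rank at most $r$ are the products $\mathbf U\mathbf V^\top$ with $\mathbf U\in\mathbb K^{m\times r}$ and $\mathbf V\in\mathbb K^{n\times r}$. Write $\mathbf u_i^\top$ and $\mathbf v_j^\top$ for the rows of the factors, and regard $(\mathbf U,\mathbf V)$ as a point $x\in\mathbb K^N$, where $N=r(m+n)$. The entries of the product are given by polynomials
$$f_{ij}\in\mathbb Q[X]=\mathbb Q[X_1,\dots,X_N],\qquad f_{ij}(x)=\mathbf u_i^\top\mathbf v_j .$$

Call $y$ *compatible* with $x$ if $f_e(y)=f_e(x)$ for all $e\in E$. The completions of $\mathbf U\mathbf V^\top$ are then the matrices $(f_{ij}(y))$ with $y\in\mathbb K^N$ compatible with $x$. Let $P=\mathbb Q[f_e:e\in E]\subseteq\mathbb Q[X]$. For compatible points,
$$g(y)=g(x)\qquad\text{for all }g\in P. \tag{1}$$

### 2.2. The Jacobian and its stresses

Let $\mathbf J_e$ be the gradient of $f_e$, written as a row, and let $\mathbf J_E$ be the matrix with rows $\mathbf J_e$ for $e\in E$.

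**Definition 2.** An *$E$-stress* at $x=(\mathbf U,\mathbf V)$ is a matrix $\mathbf S\in\mathbb C^{m\times n}$ that vanishes outside $E$ and satisfies $\sum_{e\in E}S_e\mathbf J_e(x)=0$.

This sum is the gradient of $\sum_{i,j}S_{ij}\mathbf u_i^\top\mathbf v_j$, so the condition reads
$$\mathbf S\mathbf V=0,\qquad \mathbf S^\top\mathbf U=0. \tag{2}$$
If $\mathbf A=\mathbf U\mathbf V^\top$ has rank $r$, then (2) is equivalent to $\mathbf S\mathbf A^\top=0$ and $\mathbf S^\top\mathbf A=0$. We may therefore speak of the $E$-stresses of $\mathbf A$.

### 2.3. Genericity

**Definition 3.** A point $x\in\mathbb K^N$ is *generic* if no nonzero polynomial in $\mathbb Q[X]$ vanishes at it. A rank $r$ matrix is *generic* if it equals $\mathbf U\mathbf V^\top$ for a generic point $(\mathbf U,\mathbf V)$.

For generic $x$, the number $g(x)$ determines the polynomial $g\in\mathbb Q[X]$. Also, any $r$ or fewer rows of $\mathbf U$ are linearly independent, since minors are nonzero polynomials.

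KTT call a statement generic if it holds with probability one under every continuous distribution on the matrices of rank at most $r$. By Proposition 9(i), a statement proved for all matrices of Definition 3 is generic in their sense.

### 2.4. Derivations

Let $R$ be a ring with $\mathbb Q\subseteq R\subseteq\mathbb C$. A *derivation* on $R$ is a $\mathbb Q$-linear map $D:R\to\mathbb C$ with $D(ab)=a\,Db+b\,Da$. For $x\in R^N$, write $Dx$ for the column $(Dx_1,\dots,Dx_N)^\top$. The product rule gives the chain rule
$$D(f_e(x))=\mathbf J_e(x)\,Dx. \tag{3}$$

**Lemma 4.** *For any $t_1,\dots,t_s\in\mathbb C$, every derivation $D$ on $R$ extends to $R[t_1,\dots,t_s]$. If $t_1$ is transcendental over the fraction field of $R$, then $Dt_1$ can be prescribed freely.*

*Proof.* Extend $D$ to the fraction field $L$ of $R$ by setting $Dz=(Da-z\,Db)/b$ for $z=a/b$. This does not depend on the representation of $z$, as one sees by applying $D$ to $ab'=a'b$, and it is again a derivation.

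By induction it suffices to adjoin one number $t$. For $p\in L[T]$, let $p^D$ be obtained by applying $D$ to the coefficients. Given $c\in\mathbb C$, put
$$\delta(p)=p^D(t)+c\,p'(t).$$
This map is $\mathbb Q$-linear, agrees with $D$ on $L$, and satisfies $\delta(pq)=p(t)\delta(q)+q(t)\delta(p)$. Hence $p(t)\mapsto\delta(p)$ is an extension with $Dt=c$, provided that $\delta$ kills every polynomial vanishing at $t$.

If $t$ is transcendental over $L$, this holds for every $c$. Otherwise those polynomials are the multiples of the minimal polynomial $q$ of $t$. Since $q'$ is nonzero and has smaller degree, $q'(t)\ne0$. Choose $c$ so that $\delta(q)=0$. Then $\delta(pq)=0$ for all $p$. ∎

## 3. Finite completability

This section answers the first question. It is not used in the proof of the main theorem.

### 3.1. Finite completability and the field of observations

Let $F=\mathbb Q(A_e:e\in E)$ be the field generated by the observed entries.

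**Theorem 5.** *Let $x=(\mathbf U,\mathbf V)\in\mathbb K^N$ be generic and let $\mathbf A=\mathbf U\mathbf V^\top$. For any position $(k,\ell)$, the following are equivalent:*

*(i) $A_{k\ell}$ is finitely completable;*

*(ii) $\mathbf J_{k\ell}(x)$ lies in the row span of $\mathbf J_E(x)$;*

*(iii) $A_{k\ell}$ is algebraic over $F$.*

*Moreover, the degree $d_{k\ell}=[F(A_{k\ell}):F]\in\{1,2,\dots,\infty\}$ is determined by $E$, $(k,\ell)$ and $r$. In particular, these conditions do not depend on $\mathbf A$, $m$, $n$ or $\mathbb K$.*

We write $\operatorname{cl}_r(E)$ for the set of positions satisfying these conditions.

### 3.2. Proof of Theorem 5

(i)⇒(ii). Suppose (ii) fails. Solving linear equations over $\mathbb Q(x)$ and clearing denominators gives $w\in\mathbb Q[X]^N$ with $\mathbf J_E(x)w(x)=0$ and $\mathbf J_{k\ell}(x)w(x)\ne0$. By genericity, $\mathbf J_Ew$ vanishes identically. The polynomial differential equation $\dot y=w(y)$ with $y(0)=x$ has a solution in $\mathbb K^N$ for small real times. Along it, $f_e$ is constant for every $e\in E$, while $f_{k\ell}$ has nonzero initial derivative. So (i) fails.

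(ii)⇒(iii). Suppose $A_{k\ell}$ is transcendental over $F$. By Lemma 4, the zero derivation on $F$ extends to a derivation $D$ on $F[A_{k\ell},x_1,\dots,x_N]$ with $DA_{k\ell}=1$. By (3), $\mathbf J_E(x)Dx=0$ and $\mathbf J_{k\ell}(x)Dx=1$. So (ii) fails.

(iii)⇒(i). Put $d=d_{k\ell}$. Clearing denominators in the minimal polynomial of $A_{k\ell}$ gives $g_0,\dots,g_d\in P$, with $g_d(x)\neq0$, such that $\sum_jg_jf_{k\ell}^{\,j}$ vanishes at $x$. By genericity it vanishes identically. Evaluating at a compatible $y$ and using (1), we get
$$\sum_{j=0}^d g_j(x)\,f_{k\ell}(y)^j=0. \tag{4}$$
Thus every possible value of the entry is a root of its minimal polynomial.

Finally, evaluation at $x$ is an isomorphism $\mathbb Q(X)\to\mathbb Q(x)$. So $d_{k\ell}$ is the degree of $f_{k\ell}$ over $\mathbb Q(f_e:e\in E)$, and these polynomials are specified by the positions and $r$ alone. ∎

## 4. Unique completability

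We turn to the second and third questions.

### 4.1. The number of values of an entry

**Theorem 6.** *Let $\mathbb K=\mathbb C$ and let $\mathbf A$ be generic. The completions of $\mathbf A$ take exactly $d_{k\ell}$ values at $(k,\ell)$. In particular, unique completability of $A_{k\ell}$ is determined by $E$, $(k,\ell)$ and $r$, independently of $\mathbf A$, $m$ and $n$.*

We write $\operatorname{ucl}_r(E)$ for the set of these uniquely completable positions.

### 4.2. Certification by stresses

Let $\rho(E)$ be the largest rank of an $E$-stress of a generic matrix. It is the same for all generic matrices, by Proposition 9(ii). The main theorem is the following.

**Theorem 7.** *Suppose a generic $\mathbf A\in\mathbb K^{m\times n}$ has an $E$-stress of rank at least $\min(m,n)-r=m-r$. Then every entry in a column with at least $r$ observed positions is uniquely completable, and no unobserved entry in any other column is finitely completable. In particular,*
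$$\rho(E)\ge\min(m,n)-r\quad\Longrightarrow\quad \operatorname{cl}_r(E)=\operatorname{ucl}_r(E).$$

### 4.3. Proofs

#### 4.3.1. Proof of Theorem 6

Theorem 5 covers the case $d_{k\ell}=\infty$. Otherwise the minimal polynomial of $A_{k\ell}$ over $F$ has $d_{k\ell}$ distinct complex roots. By (4), it remains to show that each root $z$ occurs in a completion.

There is a field embedding $F(A_{k\ell})\to\mathbb C$ that fixes $F$ and sends $A_{k\ell}$ to $z$. Extend it to $\sigma:\mathbb Q(x)\to\mathbb C$ by adjoining the coordinates of the generic factorization $x$ one at a time. Send an algebraic coordinate to a root of the image of its minimal polynomial. Send a transcendental coordinate to a number transcendental over the current image, which is possible because that image is countable.

The point $y=\sigma(x)$ satisfies $f_{ij}(y)=\sigma(A_{ij})$ for all $i,j$. So it is compatible with $x$, and $f_{k\ell}(y)=z$. ∎

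#### 4.3.2. Proof of Theorem 7

We first transfer the stress to an arbitrary completion.

**Lemma 8.** *Let $x$ be generic and let $y\in\mathbb C^N$ be any point compatible with $x$. Then every $E$-stress at $x$ is an $E$-stress at $y$.*

*Proof.* Fix $a\in[N]$ and write $\partial=\partial/\partial X_a$. On the ring $R=\{g(x):g\in P\}$, define
$$D(g(x))=(\partial g)(y).$$
This is well defined and $\mathbb Q$-linear, since $g(x)$ determines $g$. It is a derivation, since for $g,h\in P$ equation (1) gives
$$D(g(x)h(x))=g(y)\,(\partial h)(y)+h(y)\,(\partial g)(y)=g(x)\,D(h(x))+h(x)\,D(g(x)).$$
Extend $D$ to $R[x_1,\dots,x_N]$ by Lemma 4. If $\mathbf S$ is an $E$-stress at $x$, then by (3),
$$\sum_{e\in E}S_e\,(\partial f_e)(y)=\sum_{e\in E}S_e\,D(f_e(x))=\Big(\sum_{e\in E}S_e\,\mathbf J_e(x)\Big)Dx=0 .$$
As $a$ was arbitrary, $\sum_{e\in E}S_e\mathbf J_e(y)=0$. ∎

*Proof of Theorem 7.* Write $\mathbf A=\mathbf U\mathbf V^\top$ with $(\mathbf U,\mathbf V)$ generic, and let $\mathbf S$ be the given stress. The kernel of $\mathbf S^\top$ has dimension at most $r$. By (2) it contains the $r$ independent columns of $\mathbf U$, so it equals their span.

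Let $\mathbf B=\mathbf U'\mathbf V'^\top$ be any completion. Lemma 8 and (2) give $\mathbf S^\top\mathbf U'=0$. Hence $\mathbf S^\top(\mathbf B-\mathbf A)=0$, and every column of $\mathbf B-\mathbf A$ lies in the column span of $\mathbf U$.

Fix a column $\ell$ and put $I=\{i:(i,\ell)\in E\}$.

If $|I|\ge r$, write column $\ell$ of $\mathbf B-\mathbf A$ as $\mathbf U\mathbf w$. Then $\mathbf u_i^\top\mathbf w=0$ for all $i\in I$. Any $r$ rows of $\mathbf U$ are independent, so $\mathbf w=0$. Thus the whole column is uniquely completable.

If $|I|<r$ and $k\notin I$, the rows of $\mathbf U$ indexed by $I\cup\{k\}$ are independent. Choose $\mathbf w\in\mathbb K^r$ with $\mathbf u_i^\top\mathbf w=0$ for $i\in I$ and $\mathbf u_k^\top\mathbf w=1$. For any $t\in\mathbb K$, replacing $\mathbf v_\ell$ by $\mathbf v_\ell+t\mathbf w$ preserves the observed entries and adds $t$ to $A_{k\ell}$. Thus $A_{k\ell}$ is not finitely completable.

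Observed entries are trivially unique, so the finitely and uniquely completable entries coincide. ∎

## 5. Discussion and outlook

Three features of the proof may be useful elsewhere.

- **Only the column span is used.** The proof in KTT asserts that the stress determines both the row span and the column span. For $m<n$, the row span can vary. Take $r=1$, $m=2$, $n=3$ and $E=[2]\times[2]$. The cofactor matrix of the observed block, padded with a zero column, is a stress of rank $m-r$, yet the third column of $\mathbf A$ can be rescaled freely. The statement of their theorem is unaffected.

- **Several stresses can share the work.** The proof of Theorem 7 applies whenever $\bigcap_{\mathbf S}\ker\mathbf S^\top$, taken over all $E$-stresses, has dimension $r$. This is the analogue of the shared stress kernel condition of Gortler, Healy and Thurston (2010).

- **The transfer lemma is general.** Lemma 8 uses only that the $f_e$ are polynomials with rational coefficients. Taking squared edge lengths gives Connelly's result that a stress of a generic framework is a stress of every equivalent framework. The same proof applies to tensor completion.

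Characteristic zero enters the proof of Theorem 7 through the inequality $q'(t)\ne0$ in Lemma 4. Carrying the argument to positive characteristic would require control of separability over the field of observations.

## Appendix A. Generic matrices

This appendix matches our definitions with those of KTT. A continuous distribution on the matrices of rank at most $r$ is one with a density with respect to Hausdorff measure in the dimension of that set.

**Proposition 9.** *(i) Under any continuous distribution, a matrix of rank at most $r$ is generic with probability one.*

*(ii) The largest rank of an $E$-stress is the same for all generic matrices.*

*Proof.* (i) Up to one of finitely many row permutations, a matrix of rank $r$ has the form
$$\mathbf A=\begin{pmatrix}\mathbf Z\\ \mathbf Y\mathbf Z\end{pmatrix},\qquad \mathbf Y\in\mathbb K^{(m-r)\times r},\quad \mathbf Z\in\mathbb K^{r\times n},\quad\operatorname{rank}\mathbf Z=r.$$
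These parametrizations are smooth charts of dimension $r(m+n-r)$ over $\mathbb K$. Matrices of smaller rank are covered by charts of smaller dimension, so they form a null set.

There are countably many nonzero polynomials over $\mathbb Q$, and each has a Lebesgue null zero set. Hence almost every pair $(\mathbf Y,\mathbf Z)$ has algebraically independent entries. For such a pair, choose $\mathbf G\in\mathbb K^{r\times r}$ with entries algebraically independent over the countable field $\mathbb Q(\mathbf Y,\mathbf Z)$. Then $\mathbf A=\mathbf U\mathbf V^\top$ with
$$\mathbf U=\begin{pmatrix}\mathbf G\\ \mathbf Y\mathbf G\end{pmatrix},\qquad \mathbf V^\top=\mathbf G^{-1}\mathbf Z.$$
If $g\in\mathbb Q[X]$ vanishes at $(\mathbf U,\mathbf V)$, this substitution turns it into the zero rational function of $(\mathbf G,\mathbf Y,\mathbf Z)$. So $g$ vanishes at every pair whose first factor has an invertible top block. These pairs are dense, hence $g=0$. Thus $(\mathbf U,\mathbf V)$ is generic.

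(ii) The $E$-stresses at a generic $x$ are the solutions of a linear system over $\mathbb Q(x)$, so they have a basis $\mathbf S_1,\dots,\mathbf S_p$ with entries in that field. Their largest rank is the largest order of a minor of $\sum_iT_i\mathbf S_i$ that is nonzero as a polynomial in the $T_i$. For another generic point $x'$, the isomorphism $\mathbb Q(x)\to\mathbb Q(x')$ sending $x$ to $x'$ carries this basis to a basis of the stresses at $x'$. It also preserves which minors are nonzero. ∎
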